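\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Diff}{Diff}
\DeclareMathOperator{\MMD}{MMD}

\title{Invariant Measures Determine the Orbits of\\ Typical Dissipative Chaotic Diffeomorphisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
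\maketitle

\begin{abstract}
Occupation kernel methods represent a time series by its invariant measure and discard the order of the observations. We show that for typical dissipative chaotic systems in discrete time, the measure still determines the orbits. Let $f$ be a typical $C^\infty$ diffeomorphism of a closed manifold of any dimension, and let $\mu$ be any ergodic measure of $f$ with positive entropy and negative mean log-Jacobian. We prove that every $C^\infty$ map preserving $\mu$ agrees, at $\mu$-almost every point, with some iterate of $f$. No hyperbolicity is assumed. Typicality holds both in the sense of Baire category and almost surely under a small random perturbation, simultaneously for all members of a finite-parameter family. If the support of $\mu$ is connected, and $f$ is volume-contracting or uniformly hyperbolic on it, then a single iterate serves on the whole support. Two typical systems sharing such a measure therefore coincide on its support, so clustering by invariant measures separates different dynamics without time lags or timestamps. We also deduce that the smooth centralizer of a typical diffeomorphism is trivial on the support of every ergodic measure with positive entropy and negative mean log-Jacobian.
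\end{abstract}

\section{Introduction}

A long time series generated by a dynamical system can be summarized by the distribution of the states it visits. The Clustering Occupation Kernel (CLOCK) method of Wells, Lahouel, Rielly and Jedynak \cite{clock} embeds this distribution in a reproducing kernel Hilbert space (RKHS) and clusters the embeddings. Its goal is to group trajectories by the system that generated them. Its theory shows that it groups them by their Sinai--Ruelle--Bowen (SRB) measures. As its authors point out, different systems can have the same SRB measure, and then these two groupings differ.

Existing identifiability results avoid this difficulty by using more than the invariant measure. Trajectory-based results assume that ordered trajectories are known \cite{shumaylov}. Delay-based results use the joint law of several consecutive observations \cite{bmy}. Transport-based results use several measures together with their images under the dynamics \cite{by}. The ambiguity of a single invariant measure is described in \cite{bmy} as a fundamental limitation, and it is real: all rotations of a torus preserve the same measure.

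In this work, we ask how large the ambiguity is for the systems these methods are aimed at, namely dissipative chaotic ones. We treat discrete time. Given an invariant measure $\mu$ of a diffeomorphism $f$, the task is to find \emph{all} smooth maps $g$ with $g_*\mu=\mu$. The iterates of $f$ are solutions. We allow $f$ to be typical, but $g$ is arbitrary and may be chosen with full knowledge of $f$ and $\mu$.

Our contributions are to (1) prove that, for typical $f$ and every ergodic $\mu$ with positive entropy and negative mean log-Jacobian, each smooth solution, even a locally defined one, moves almost every point along its own $f$-orbit; (2) conclude that the iterates are the only solutions on the support of $\mu$, when this support is connected and $f$ is volume-contracting or hyperbolic on it; and (3) show that, on this last class of systems, CLOCK separates different dynamics.

The closest rigidity results are in dimensions one and two. Hochman \cite{hochman} restricted the smooth maps that can preserve a measure of intermediate entropy invariant under multiplication by an integer on the circle. Brown \cite{brown} proved that certain equilibrium states of Anosov diffeomorphisms of the two-torus have a virtually cyclic group of smooth symmetries. Brown and Rodriguez Hertz \cite{brh} strengthened this result, and obtained constraints on groups of measure-preserving diffeomorphisms of any surface. Those results require no typicality and little smoothness. Ours require both, but they hold in every dimension and determine the symmetries exactly.

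A related question is Smale's problem of whether a typical diffeomorphism commutes only with its iterates \cite{smale}. The answer is positive in the $C^1$ topology \cite{bcw}. In higher regularity there are positive results under uniform hyperbolicity \cite{py,rv}. Our map $g$ is not assumed to commute with $f$, so it need not respect periodic orbits or invariant manifolds. When it does commute, we obtain a $C^\infty$ centralizer theorem on the supports of dissipative chaotic measures, with no hyperbolicity assumption.

\section{Method}

\subsection{Problem setup}

Let $M\subset\RR^D$ be a compact smooth manifold of dimension $d$ without boundary. Throughout, \emph{smooth} means $C^\infty$. We are given finitely many time series
\begin{equation}\label{eq:data}
 y_{it}=f_i^t(x_i)+\epsilon_{it},\qquad 0\le t<T_i,
\end{equation}
where the $f_i\in\Diff^\infty(M)$ are unknown and the $\epsilon_{it}\sim N(0,\Sigma)$ are i.i.d. Let $K$ be a Gaussian kernel on $\RR^D$ with RKHS $H$. The discrete-time occupation kernels and the CLOCK distance are
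\begin{equation}
 L_i=\frac1{T_i}\sum_{t<T_i}K(\cdot,y_{it}),\qquad d_{ij}=\|L_i-L_j\|_H .
\end{equation}
Neither depends on the order of the observations. We want to know what $d_{ij}\to0$ says about $f_i$ and $f_j$.

\subsection{Background}

The \emph{basin} $B(\mu)$ of an invariant probability measure $\mu$ is the set of $x$ for which $T^{-1}\sum_{t<T}\delta_{f^tx}\to\mu$ weakly. The maximum mean discrepancy $\MMD(\mu,\nu)$ is the $H$-norm of $\int K(\cdot,x)\,d(\mu-\nu)(x)$. For the Gaussian kernel it vanishes only when $\mu=\nu$ \cite{sfl}. We write $Jf=|\det Df|$ for the Jacobian with respect to Riemannian volume, and $h_\mu(f)$ for the Kolmogorov--Sinai entropy.

\begin{definition}
An ergodic $f$-invariant probability measure $\mu$ is \emph{chaotic} if $h_\mu(f)>0$. It is \emph{strange} if it is chaotic and $\int\log Jf\,d\mu<0$.
\end{definition}

The last condition says that the sum of the Lyapunov exponents is negative. Zero exponents are allowed, and $\mu$ need not be an SRB measure.

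\subsection{Rigidity of strange measures}

\begin{definition}\label{def:rigid}
A diffeomorphism $f\in\Diff^\infty(M)$ is \emph{rigid} if the following holds for every chaotic measure $\mu$ and every strange measure $\nu$ of $f$. Let $U\subset M$ be open, let $g\colon U\to M$ be smooth, and let $E\subset U$ be a Borel set with
\[
 g_*(\mu|_E)\ll\nu .
\]
Then for $\mu$-almost every $x\in E$ there is $k(x)\in\ZZ$ such that $g$ and $f^{k(x)}$ have the same Taylor series at $x$. In particular, $g(x)=f^{k(x)}(x)$.
\end{definition}

Thus a smooth map can carry one piece of a strange measure into another only by following the dynamics. The map $g$ is not assumed invertible. Our main result, proved in Appendix~\ref{app}, is the following.

\begin{theorem}\label{thm:main}
The rigid diffeomorphisms contain a dense $G_\delta$ subset of $\Diff^\infty(M)$. Moreover, in every $C^\infty$ neighborhood of the identity there is a random diffeomorphism $\Theta$ with the following property. For every smooth family $(f_\theta)$ of diffeomorphisms indexed by an open subset of some $\RR^p$, almost surely $f_\theta\circ\Theta$ is rigid for all $\theta$.
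\end{theorem}

The second statement is a form of prevalence \cite{hsy}. It is needed because some strange attractors are known to exist only for a positive-measure set of parameters, which a dense $G_\delta$ set could miss.

\medskip
\noindent\textbf{Proof sketch:} Backward iteration expands volume at $\nu$-typical points. These points therefore lie in sets of exponentially small volume that depend on $f$ alone. Suppose that $g$ moves points off their orbits. Then each visit of an orbit to $E$ is an unlikely coincidence, because $g$ must send the visiting point into one of these small sets.

A union bound over all $g$ is impossible, since $g$ has as many degrees of freedom as $f$. We use entropy to localize. It provides arbitrarily many orbits that visit $E$ together, in a fixed number of exponentially small cells, and that separate between visits. On these cells, $g$ is described by a fixed number of Taylor coefficients. Each orbit can be steered independently by perturbing $f$ at places that the other orbits avoid. With enough orbits, the coincidences outnumber the coefficients.

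\subsection{Identification of the map}

A mild condition on the support makes the exponent $k(x)$ constant.

\begin{assumption}\label{ass}
The set $\Lambda=\supp\mu$ is connected, and either $Jf<1$ on $\Lambda$ or $\Lambda$ is a uniformly hyperbolic set of $f$.
\end{assumption}

\begin{theorem}\label{thm:id}
Let $f$ be rigid, and let $\mu$ be a strange measure of $f$ satisfying Assumption~\ref{ass}. Let $g$ be a smooth map from a neighborhood of $\Lambda$ to $M$. Then $g_*\mu=\mu$ if and only if there is $k\in\ZZ$ such that $g$ and $f^k$ agree on $\Lambda$ together with all their derivatives. If $g$ is itself a rigid diffeomorphism and $\mu$ is also a strange measure of $g$, then $k=1$.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:id} describes $f|_\Lambda$ in terms of $\mu$ alone. The restrictions to $\Lambda$ of the smooth maps preserving $\mu$ form an infinite cyclic group, and $f|_\Lambda$ is the generator with negative mean log-Jacobian.
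\end{remark}

For commuting maps, Assumption~\ref{ass} is unnecessary.

\begin{corollary}\label{cor:cent}
Let $f$ be rigid and let $g\in\Diff^\infty(M)$ commute with $f$. For every strange measure $\mu$ of $f$, there is $k\in\ZZ$ with $g=f^k$ on $\supp\mu$.
\end{corollary}

\subsection{Application to time series}

\begin{corollary}\label{cor:clock}
\begin{enumerate}[label=(\alph*)]
\item In \eqref{eq:data}, suppose that each $f_i$ is rigid and that $x_i\in B(\mu_i)$, where $\mu_i$ is a strange measure of $f_i$ satisfying Assumption~\ref{ass}. As $T_i,T_j\to\infty$, the distance $d_{ij}$ converges almost surely to a constant. This constant is zero if and only if $\mu_i=\mu_j$, and in that case $f_i=f_j$ on the common support.
\item Let $f$ and $\mu$ be as in Theorem~\ref{thm:id}. Let $\mu_T$ be probability measures on $M$ converging weakly to $\mu$, such as the empirical measures of a shuffled noise-free orbit in $B(\mu)$. Let $g_T\colon M\to M$ be a sequence that is bounded in each $C^r$ norm and satisfies $\MMD((g_T)_*\mu_T,\mu_T)\to0$. Then
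\[
 \inf_{k\in\ZZ}\ \sup_{\Lambda}|g_T-f^k|\to0 .
\]
\end{enumerate}
\end{corollary}

Rigidity is invariant under smooth conjugacy, so the results do not depend on the embedding used to observe the state. In particular, suppose that two rigid systems have strange measures satisfying Assumption~\ref{ass}. Then any diffeomorphism carrying one measure to the other conjugates the two systems on the supports.

\section{Examples}

The first two examples satisfy our hypotheses on the measure. The last two show how the conclusion can fail.

\begin{enumerate}
\item \textbf{Hyperbolic attractors.} The SRB measure of a Smale--Williams solenoid on which $Jf<1$ is strange and satisfies Assumption~\ref{ass}. The same holds for the SRB measure of a transitive Anosov diffeomorphism of a connected manifold, unless that measure is absolutely continuous \cite{ly}. Theorem~\ref{thm:id} applies to typical members of these classes, in any dimension.

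\item \textbf{H\'enon-like attractors.} In strongly dissipative H\'enon-like families, a positive-measure set of parameters has a strange attractor, and this persists under small perturbations of the family \cite{mv}. The attractor is the closure of the unstable manifold of a fixed point, and it supports an SRB measure \cite{byoung,bv}. This measure is strange and satisfies Assumption~\ref{ass}. After composition with $\Theta$, Theorem~\ref{thm:id} applies almost surely at every such parameter.

\item \textbf{A symmetric solenoid.} The map $f(\phi,z)=(2\phi,\ z/4+e^{i\phi}/2)$ of the solid torus commutes with $\sigma(\phi,z)=(-\phi,\bar z)$. The map $\sigma\circ f$ has the same SRB measure as $f$ and is not an iterate of $f$. Some typicality assumption is therefore necessary.

\item \textbf{An attracting circle.} For irrational $\alpha/2\pi$, the map $(\phi,z)\mapsto(\phi+\alpha,z/2)$ has an ergodic physical measure with negative mean log-Jacobian and zero entropy. Every rotation in $\phi$ preserves it.
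\end{enumerate}

\section{Discussion}

The usual examples of systems sharing an invariant measure involve smooth densities or built-in symmetries. Theorem~\ref{thm:main} shows that a strange measure of a typical map leaves no such freedom. Dissipation makes the measure a small target, and entropy forces a competing map to hit that target too many times.

\subsection{Limitations}

The system $f$ must be an invertible discrete-time system. This includes period maps of periodically forced ODEs. It excludes time-$\tau$ maps of autonomous ODEs, whose strange flow-invariant measures are preserved by the whole flow. We do not prove rigidity for any particular chaotic map, such as the unperturbed H\'enon map.

Competing maps must be smooth, and the number of derivatives used in the proof grows as the entropy decreases. Without Assumption~\ref{ass}, the exponent $k(x)$ may vary with $x$. Corollary~\ref{cor:clock} gives no rate of convergence and no efficient algorithm.

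\subsection{Conclusion}

For a typical diffeomorphism, each strange measure determines almost all of its orbits. Under Assumption~\ref{ass}, it determines the map on its support. On this class of systems, time series with the same limiting occupation kernel come from the same dynamics on the same attractor.

\subsection{Future work}

A quantitative version of Theorem~\ref{thm:id} would give sample complexity bounds for learning a map from unordered data. It would also be useful to treat non-invertible systems, and singular measures whose Lyapunov exponents sum to zero.

\subsection*{AI Use Statement}

This paper, including its proofs, was written by an AI model.

\newpage
\appendix
\begin{center}{\Large\bf Supplementary Materials}\end{center}

\section{Theoretical results}\label{app}

We define finite arrangements of orbits, called configurations. Proposition~\ref{prop:rare} shows that a randomly perturbed map is unlikely to have one. Proposition~\ref{prop:force} shows that a map sending points off their orbits, as excluded by Definition~\ref{def:rigid}, would produce them at all large scales.

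Three of the tools are borrowed. Discretizing orbits and perturbing them with interpolation polynomials follows Kaloshin and Hunt \cite{kh}. Replacing a smooth map by Taylor polynomials on small cells is familiar from Yomdin's work \cite{yomdin}. The counting in Lemma~\ref{lem:private} is a coding argument of the kind used by Ornstein and Weiss \cite{ow}.

\paragraph{Setting.}
Distances are Euclidean, and $\nabla$ denotes the gradient along $M$. Let $\pi$ be the nearest-point projection onto $M$ from a fixed tubular neighborhood. When taking Taylor polynomials or $C^2$ norms, we extend maps on $M$ by composing with $\pi$. We call $f$ \emph{$q$-bounded} if $f$ and $f^{-1}$ are $q$-Lipschitz and have $C^2$ norm at most $q$. A smooth function is \emph{flat} at a point if its Taylor series there is zero.

\subsection{Two consequences of positive entropy}

Let $\mu$ be ergodic for $f\in\Diff^\infty(M)$. For a finite partition $\xi$, let $\xi^\ell(x)$ be the atom of $\bigvee_{t=0}^{\ell-1}f^{-t}\xi$ containing $x$. We call it the \emph{$\ell$-name} of $x$. We use the following published facts.

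\begin{enumerate}[label=(F\arabic*)]
\item \emph{Shannon--McMillan--Breiman} \cite{shields}. Almost everywhere, $-\ell^{-1}\log\mu(\xi^\ell(x))\to h_\mu(f,\xi)$.
\item \emph{Ornstein--Weiss} \cite{ow,shields}. Almost everywhere,
\[
 \ell^{-1}\log\min\{t\ge1:f^tx\in\xi^\ell(x)\}\to h_\mu(f,\xi).
\]
\item \emph{Unstable manifolds and Ledrappier--Young} \cite{ruelle,ly}. Suppose that $h_\mu(f)>0$. Then $\mu$ disintegrates into probability measures $\mu_W$, each carried by an unstable manifold $W$, which is a smooth injectively immersed submanifold. There is a constant $\delta^u>0$ such that, for almost every $\mu_W$ and $\mu_W$-almost every $x$,
\[
 \lim_{\eta\to0}\frac{\log\mu_W(B_W(x,\eta))}{\log\eta}=\delta^u,
 \qquad
 \lim_{k\to\infty}\ \min_{v\in T_xW,\ |v|=1}|Df^k(x)v|=\infty .
\]
Here $B_W$ denotes a ball in the intrinsic metric of $W$.
\end{enumerate}

For an integer $T$, put $\delta_T=4e^{-\sqrt T}$ and $\ell=\lfloor T^{1/3}\rfloor$, and define the set of early returns
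\[
 R_T=\{x:\ |f^tx-x|\le2\delta_T\text{ for some }1\le|t|\le T^2\}.
\]

\begin{lemma}\label{lem:return}
Let $\mu$ be chaotic. Then $\mu(R_T)\to0$. Moreover, there is a finite partition $\xi$ with $h_\mu(f,\xi)>0$ such that $\mu(S_T)\to0$, where
\[
 S_T=\{x:\ \text{some point of $M$ within $2\delta_T$ of $x$ lies outside }\xi^\ell(x)\}.
\]
\end{lemma}

\begin{proof}
Let $\xi$ be induced by a cubical grid in $\RR^D$. If the mesh is small enough, then $h_\mu(f,\xi)>0$ for every translate of the grid. The distribution functions of the coordinates are differentiable almost everywhere. We can therefore translate the grid so that the $\eta$-neighborhood of its faces has measure $O(\eta)$.

Let $f$ be $q$-Lipschitz. If $x\in S_T$, then one of $x,\dots,f^{\ell-1}x$ is within $2q^\ell\delta_T$ of a face. Hence $\mu(S_T)=O(\ell q^\ell\delta_T)\to0$.

If $x\notin S_T$ and $|f^tx-x|\le2\delta_T$ with $1\le t\le T^2$, then $x$ returns to $\xi^\ell(x)$ by time $T^2=e^{o(\ell)}$. By (F2), the measure of such points tends to zero. For negative $t$, apply the same argument to $f^{-1}$.
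\end{proof}

\begin{lemma}\label{lem:dioph}
Let $\mu$ be chaotic. There is $K_0$ such that, for every Borel set $E$ and every Lipschitz map $g\colon E\to M$, almost every $x\in E$ satisfies
\[
 |g(x)-f^kx|>e^{-K_0|k|}\quad\text{for all but finitely many }k\in\ZZ .
\]
\end{lemma}

\begin{proof}
It suffices to treat $k>0$, since $\mu$ is also chaotic for $f^{-1}$. Choose $A>1$ with $\|f^k\|_{C^2}\le A^k$ for all $k\ge1$. Let $F_k$ be the set of $x\in E$ where the inequality fails.

Fix a typical $\mu_W$ from (F3). By Egorov's theorem, $W$ is covered up to a $\mu_W$-null set by countably many sets $G$, each contained in a compact disc of $W$, on which both limits in (F3) are uniform. Intrinsic and Euclidean distances are comparable on each disc.

For $x,x'\in G$ we have $x'-x=v+O(|x'-x|^2)$ with $v\in T_xW$. Therefore
\[
 f^kx'-f^kx=Df^k(x)v+O(A^k|x'-x|^2).
\]
For large $k$ and $|x'-x|\le A^{-2k}$, this gives $|f^kx'-f^kx|\ge(\operatorname{Lip}g+2)|x'-x|$. If both points belong to $F_k$, we also have
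\[
 |f^kx'-f^kx|\le(\operatorname{Lip}g)|x'-x|+2e^{-K_0k},
\]
and so $|x'-x|\le e^{-K_0k}$.

Thus $F_k\cap G$ is covered by $O(A^{2dk})$ subsets of $G$ of diameter at most $e^{-K_0k}$. It follows that
\[
 \mu_W(F_k\cap G)=O\big(A^{2dk}e^{-\delta^uK_0k/2}\big).
\]
This is summable if $K_0>4d(\log A)/\delta^u$. Apply the Borel--Cantelli lemma on each $G$, and integrate over the conditional measures.
\end{proof}

\subsection{Configurations are rare}

Given an integer $q\ge2$, put
\[
 \gamma=\lceil(q+2)\log(2q)\rceil+3d+1,\qquad m=\gamma d+2 .
\]
Fix $\beta\in(0,1/(2q))$, depending only on $q$ and $M$, small enough for \eqref{eq:move}, \eqref{eq:inverse} and \eqref{eq:second} below. For an integer $n$, called the \emph{level}, write
\[
 s=\lfloor\beta n\rfloor,\qquad \rho=\rho_n=e^{-\sqrt n}.
\]

\begin{definition}\label{def:config}
Let $f$ be $q$-bounded. A \emph{$(q,r,N)$-configuration of level $n$} for $f$ consists of
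\begin{itemize}
\item points $x_1,\dots,x_N\in M$;
\item integers $0=t_0<t_1<\dots<t_m\le s$, and integers $u_{ij}\in[t_{j-1},t_j)$ for $1\le i\le N$ and $1\le j\le m$;
\item polynomials $P_1,\dots,P_m$ on $\RR^D$ of degree at most $r$, with coefficients in $[-n,n]$.
\end{itemize}
Put $a_{ij}=f^{t_j}x_i$ and $p_{ij}=f^{u_{ij}}x_i$. We require
\begin{enumerate}[label=(C\arabic*),start=0]
\item $|f^tx_{i'}-p_{ij}|\ge4\rho$ whenever $0\le t\le t_m$ and $(i',t)\ne(i,u_{ij})$,
\end{enumerate}
and one of the following two alternatives.

\emph{Type I.} The $P_j$ are real-valued, and for all $i,j$,
\[
 |P_j(a_{ij})|\le e^{-3dn},\qquad|\nabla P_j(a_{ij})|\ge1/n .
\]

\emph{Type II.} The $P_j$ are $\RR^D$-valued, and there are points $y_{ij}\in M$ with the properties below. Call $f^{-t}y_{i'j'}$ a \emph{near point} if $1\le t\le s$, and a \emph{far point} if $s<t\le s+qn$. For all $i,j$:
\begin{enumerate}[label=(C\arabic*)]
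\item $|P_j(a_{ij})-y_{ij}|\le e^{-\gamma n}$, and $|D\pi(y_{ij})DP_j(a_{ij})w|\ge|w|/n$ for all $w\in T_{a_{ij}}M$;
\item $Jf^{-qn}(f^{-s}y_{ij})\ge e^{3dn}$;
\item every far point is at distance at least $4\rho$ from $p_{ij}$;
\item every near point is at distance at least $e^{-qs}$ from $p_{ij}$, and this distance is less than $4\rho$ for at most $m$ triples $(i',j',t)$.
\end{enumerate}
\end{definition}

Let $\cB_n(q,r,N)$ be the set of $q$-bounded diffeomorphisms that have such a configuration. The conditions are closed and the data range over a compact set, so $\cB_n(q,r,N)$ is closed in $\Diff^\infty(M)$.

\paragraph{The random perturbation.}
Let $\chi$ be a smooth function supported in the unit ball of $\RR^D$ and equal to $1$ on the ball of radius $3/4$. Let $\cZ_n$ be a maximal $(\rho_n/2)$-separated subset of $M$. For $z\in\cZ_n$, let $Q_{n,z}\colon\RR^D\to\RR^D$ be a polynomial of degree at most $n$. Take all the coefficients of all these polynomials independent and uniform on $[-1,1]$. Define
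\begin{equation}\label{eq:theta}
 Z(x)=\varepsilon\sum_{n\ge1}e^{-n}\sum_{z\in\cZ_n}(\chi Q_{n,z})\Big(\frac{x-z}{\rho_n}\Big),
 \qquad \Theta(x)=\pi(x+Z(x)).
\end{equation}
We call the $n$th summand of $Z$ its $n$th \emph{layer}. The bumps in a layer have bounded overlap, so its $C^k$ norm is at most
\[
 C_k\,\varepsilon\,n^{D+k}\rho_n^{-k}e^{-n}=e^{-n+o(n)} .
\]
For small $\varepsilon>0$, the map $\Theta$ is therefore always a smooth diffeomorphism, and it lies in any prescribed neighborhood of the identity.

\begin{proposition}\label{prop:rare}
For all $q,r,p$ there is $N=N(q,r,p)$ with the following property. For every smooth family $(f_\theta)$ of diffeomorphisms indexed by a closed ball in $\RR^p$, and all large $n$,
\[
 \PP\big(f_\theta\circ\Theta\in\cB_n(q,r,N)\text{ for some }\theta\big)\le e^{-n}.
\]
\end{proposition}

\begin{proof}
The polynomials $P_j$ have at most $b=mD\binom{D+r}{r}$ coefficients in total. Put $N=\gamma(b+p)+1$. Implied constants below may depend on everything except $n$, the random coefficients and the configuration. Condition on all layers except the $n$th, and let $\omega$ denote the coefficients of that layer.

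\emph{Step 1: discretization.}
Fix $e^{-\gamma n}$-nets in the parameter ball, in $M$, and in $[-n,n]$. A \emph{datum} consists of a type, the times $t_j$ and $u_{ij}$, and net values for $\theta$, the $x_i$ and the coefficients of the $P_j$. The number of data is at most
\begin{equation}\label{eq:count}
 n^{O(1)}\exp\big(\gamma n(p+dN+b)\big).
\end{equation}

Given a datum and $\omega$, put $f=f_\theta\circ\Theta$ and define $a_{ij}$ and $p_{ij}$ as before. In type II, set $y_{ij}=\pi(P_j(a_{ij}))$. Let $\Omega$ be the set of $\omega$ for which these points are defined, $f$ is $(3q/2)$-bounded, and Definition~\ref{def:config} holds in the following weakened form:
\begin{itemize}
\item $4\rho$ is replaced by $3\rho$;
\item $e^{-\gamma n}$ in (C1) is replaced by $e^{-n}$;
\item the bounds $e^{\pm3dn}$, $1/n$ and $e^{-qs}$ are loosened by a factor of $2$.
\end{itemize}

Round a configuration to a datum. Each point in its definition is obtained from some $x_i$ by at most $(q+2)n$ applications of $f^{\pm1}$ and at most one application of $\pi\circ P_j$, the latter up to an error $O(e^{-\gamma n})$. It therefore moves by at most
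\[
 n^{O(1)}(2q)^{(q+2)n}e^{-\gamma n}\le n^{O(1)}e^{-(3d+1)n}.
\]
The same bound, with a larger power of $n$, holds for the changes in $P_j(a_{ij})$, in $DP_j(a_{ij})$, and in the logarithm of the Jacobian in (C2). The event in the proposition is thus contained in the union of the sets $\Omega$.

We will prove that, for every datum,
\begin{equation}\label{eq:goal}
 \PP(\Omega)\le e^{-nNm}.
\end{equation}
Since $m=\gamma d+2$, the product of \eqref{eq:count} and \eqref{eq:goal} is $n^{O(1)}e^{n(\gamma(b+p)-2N)}$, which is at most $e^{-n}$ for large $n$.

\emph{Step 2: a small target that does not move.}
Assume that $\Omega$ is nonempty. Then $f$ is $2q$-bounded for every $\omega$. Changing $\omega$ moves each $p_{ij}$ and each $a_{ij}$ by at most
\begin{equation}\label{eq:move}
 e^{-n+o(n)}(2q)^s\le e^{-n/2}.
\end{equation}
In particular, in type II the $y_{ij}$ are defined for all $\omega$. We can also choose $z_{ij}\in\cZ_n$ such that $|p_{ij}-z_{ij}|\le3\rho/4$ for all $\omega$. The $z_{ij}$ are distinct by (C0). The bump at $z_{ij}$ equals $1$ at $p_{ij}$, and it is supported within $2\rho$ of $p_{ij}$.

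Let $v$ be the vector of coefficients of degree at most $m$ in the polynomials $Q_{n,z_{ij}}$. It is uniform on a cube whose dimension does not depend on $n$. Condition on all other coefficients, write $f_v$ for the resulting map, and regard $\Omega$ as a subset of this cube. Define a map $F=(F_{ij})$ from the cube to $M^{Nm}$ by
\[
 F_{ij}(v)=a_{ij}\quad\text{in type I},\qquad F_{ij}(v)=f_v^{-s}y_{ij}\quad\text{in type II}.
\]
We claim that there are sets $V_j\subset M$, independent of $v$, such that
\begin{equation}\label{eq:target}
 \vol(V_j)\le n^{O(1)}e^{-3dn},\qquad F_{ij}(v)\in V_j\quad\text{for all }v\in\Omega .
\end{equation}

In type I, take $V_j=\{|P_j|\le2e^{-3dn},\ |\nabla P_j|\ge1/(2n)\}$. The $C^2$ norm of $P_j$ on $M$ is $O(n)$. Cover $M$ by $n^{O(1)}$ coordinate cubes of side $n^{-3}$. On each cube that meets $V_j$, some partial derivative of $P_j$ has constant sign and size at least a constant times $1/n$. Fubini's theorem gives the volume bound.

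In type II, let $f_0$ be the map with $v=0$, and take
\[
 V_j=\{y\in M:\ Jf_0^{-qn}(y)\ge e^{3dn}/2\}.
\]
Since $\int_M Jf_0^{-qn}\,d\vol=\vol(M)$, Markov's inequality gives the volume bound. For $v\in\Omega$, condition (C3) puts all far points outside the selected bumps. Hence $f_v=f_0$ near every far point. The backward orbit of $F_{ij}(v)$ of length $qn$, and the Jacobian along it, are then the same for $f_v$ and $f_0$. So (C2) gives $F_{ij}(v)\in V_j$.

\emph{Step 3: steering the orbits.}
If the conditioned set $\Omega$ is empty there is nothing to prove. Otherwise fix $v^*\in\Omega$. In this step all points are evaluated at $v^*$.

For each $(i,j)$, consider the polynomial
\[
 \phi_{ij}(x)=\prod_c\frac{\langle x-c,\ p_{ij}-c\rangle}{|p_{ij}-c|^2},
\]
where $c$ runs over the near points at distance less than $3\rho$ from $p_{ij}$. In type I the product is empty. This polynomial equals $1$ at $p_{ij}$ and vanishes at each $c$. By (C4), it has degree at most $m$, and its coefficients in the variable $(x-z_{ij})/\rho$ are $O(e^{qms})$.

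Vary $Q_{n,z_{ij}}$ in the direction of $\phi_{ij}$ times a constant vector. The resulting first-order variation of $f_v$ vanishes at every near point. By (C0), it also vanishes at every point $f^tx_{i'}$, $0\le t\le t_m$, other than $p_{ij}$. The derivative $D\pi$ maps onto the tangent space and has a bounded right inverse. We can therefore prescribe arbitrary variations $\zeta_{ij}\in T_{f(p_{ij})}M$ of $f_v$ at the points $p_{ij}$, using a direction $\dot v$ with
\[
 |\dot v|=O(e^{n+qms})\max_{i,j}|\zeta_{ij}| .
\]

For this direction the chain rule gives $\dot a_{i0}=0$, where $a_{i0}=x_i$, and
\[
 \dot a_{ij}=Df^{t_j-t_{j-1}}\,\dot a_{i,j-1}+Df^{t_j-u_{ij}-1}\,\zeta_{ij}.
\]
In type II it also gives $\dot F_{ij}=Df^{-s}\,D(\pi\circ P_j)\,\dot a_{ij}$. By (C1), $D(\pi\circ P_j)$ is invertible between the tangent spaces, with inverse of norm $O(n)$. Given any $\dot F$, we can thus solve first for the $\dot a_{ij}$ and then for the $\zeta_{ij}$. Consequently $DF(v^*)$ has a linear right inverse on the tangent space of $M^{Nm}$, of norm at most
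\begin{equation}\label{eq:inverse}
 n^{O(1)}e^{n+qms}(2q)^{3s}\le e^{1.1n}.
\end{equation}
Let $\mathcal W$ be its range, which has dimension $dNm$.

\emph{Step 4: the probability.}
Put $\bar v=e^{-0.97n}v$. The layer has $C^k$ norm $e^{-n+o(n)}$ for each $k$. For large $n$, the maps $(x,\bar v)\mapsto f_v^{\pm1}(x)$ therefore have $C^2$ norms bounded in terms of $q$ and $M$. Each $F_{ij}$ is a composition of at most $2s$ of these maps and at most one map $\pi\circ P_j$. Hence, for some $C=C(q,M)$,
\begin{equation}\label{eq:second}
 \|D_v^2F\|\le n^{O(1)}C^se^{-1.94n}\le e^{-1.9n}
\end{equation}
on the whole cube.

By \eqref{eq:inverse} and \eqref{eq:second}, any two points $v,v'$ of the cube with $v-v'\in\mathcal W$ satisfy
\[
 |F(v)-F(v')|\ge\tfrac12e^{-1.1n}|v-v'| .
\]
On each slice of the cube parallel to $\mathcal W$, the map $F$ is thus injective with a $2e^{1.1n}$-Lipschitz inverse. By \eqref{eq:target}, the part of the slice in $\Omega$ has $dNm$-dimensional measure at most
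\[
 (2e^{1.1n})^{dNm}\big(n^{O(1)}e^{-3dn}\big)^{Nm}=n^{O(1)}e^{-1.9\,dnNm}.
\]
Integrating over the slices, and then over the conditioned coefficients, proves \eqref{eq:goal}.
\end{proof}

\begin{definition}
A diffeomorphism $f$ is \emph{good} if for all $q,r$ there is $N$ such that, for infinitely many integers $T$,
\[
 f\notin\bigcup_{T\le n\le T^2}\cB_n(q,r,N).
\]
\end{definition}

\subsection{Entropy produces configurations}

The next lemma finds orbits that visit the same exponentially small cells, but are separated at the much larger scale $\delta_T$ between visits.

\begin{lemma}\label{lem:private}
Let $\mu$ and $\nu$ be chaotic. Let $E$ be a Borel set with $\mu(E)>0$, and let $g\colon E\to M$ be a Borel map with $g_*(\mu|_E)\ll\nu$. Take $\xi$ from Lemma~\ref{lem:return} for $\mu$, and put
\[
 h=h_\mu(f,\xi),\qquad\alpha=\frac h{4Dm}.
\]
Suppose that for each large $T$, the set $E$ is partitioned into $O(e^{\alpha DT})$ Borel cells. Fix $N'$ and $C_1$.

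Then for all large $T$ there are points $x_1,\dots,x_{N'}$, cells $E_1,\dots,E_m$, and integers
\[
 (2j-2)T\le u_{ij}<(2j-1)T\le t_j<2jT
\]
such that $a_{ij}=f^{t_j}x_i\in E_j$, and the ball of radius $\delta_T$ about $p_{ij}=f^{u_{ij}}x_i$ contains
\begin{enumerate}[label=(\roman*)]
\item no point $f^tx_{i'}$ with $0\le t\le2mT$ and $(i',t)\ne(i,u_{ij})$;
\item no point $f^{-t}g(a_{i'j'})$ with $1\le t\le C_1T$ and $i'\ne i$;
\item for each $j'$, the point $f^{-t}g(a_{ij'})$ for at most one $t\in[1,C_1T]$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: eligible times.}
Let $t_j(x)$ be the first time $t\ge(2j-1)T$ with $f^tx\in E$. By ergodicity it is finite almost everywhere, and it is less than $2jT$ with probability tending to one. By invariance, the law $\lambda$ of $f^{t_j(x)}x$ under $\mu$ does not depend on $j$ or $T$. It satisfies $\lambda\ll\mu|_E$, so $g_*\lambda\ll\nu$.

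The \emph{backward points} of $x$ are the points $f^{-t}g(f^{t_j(x)}x)$ with $j\le m$ and $1\le t\le C_1T$. Let $\Gamma(x)$ consist of these and the points $f^tx$ with $0\le t\le2mT$. Call a time $u\in[0,2mT]$ \emph{eligible} for $x$ if $f^ux\notin R_T\cup S_T$, and no backward point of $x$ that lies in $R_T$ is within $\delta_T$ of $f^ux$.

We show that the number of ineligible times is $o(T)$ in probability. By Lemma~\ref{lem:return}, the expected number of $u$ with $f^ux\in R_T\cup S_T$ is $o(T)$. By the same lemma for $\nu$,
\[
 T^{-1}\#\{1\le t\le C_1T:\ f^{-t}y\in R_T\}\to0
\]
in $\nu$-probability, and hence in $g_*\lambda$-probability. So $o(T)$ backward points lie in $R_T$, in probability. Each of them is within $\delta_T$ of $f^ux$ for at most one $u$ with $f^ux\notin R_T$, because two such times would give an early return.

We can therefore choose $\kappa_T\to0$ and sets $H_T$ with $\mu(H_T)\to1$ such that every $x\in H_T$ has the following properties:
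\begin{itemize}
\item $t_j(x)<2jT$ for all $j\le m$;
\item at most $\kappa_TT$ times are ineligible for $x$;
\item $\mu\big(\xi^T(f^{(2j-2)T}x)\big)\le e^{-hT/2}$ for all $j\le m$.
\end{itemize}
The last property comes from (F1).

\emph{Step 2: few orbits follow a given finite set.}
Let $\Gamma\subset M$ have $O(T)$ points. Say that $x\in H_T$ \emph{follows} $\Gamma$ if, for some $j$, the point $f^ux$ is within $\delta_T$ of $\Gamma$ at every eligible time $u$ in the window $[(2j-2)T,(2j-1)T)$.

We count the possible $T$-names of such an $x$ in this window. Read the window from left to right. At an eligible time, read a block of $\ell$ symbols if it fits. Otherwise read one symbol. Since $f^ux\notin S_T$ at eligible times, each block is the $\ell$-name of a point of $\Gamma$. There are at most $T/\ell$ blocks and at most $\kappa_TT+\ell$ single symbols. Specifying the positions of the blocks, their names, and the single symbols gives at most
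\[
 (T+1)^{T/\ell}\,(|\Gamma|+1)^{T/\ell}\,|\xi|^{\kappa_TT+\ell}=e^{o(T)}
\]
possibilities. Each has measure at most $e^{-hT/2}$. Hence, uniformly in $\Gamma$,
\begin{equation}\label{eq:follow}
 \mu\{x\in H_T:\ x\text{ follows }\Gamma\}\le e^{-hT/2+o(T)} .
\end{equation}

\emph{Step 3: choosing the orbits.}
Partition $H_T$ according to the times $t_j(x)$ and the cells containing the points $f^{t_j(x)}x$. There are $O(T^me^{\alpha DmT})=e^{hT/4+o(T)}$ classes, so one of them has measure at least $e^{-hT/4-o(T)}$.

Draw $x_1,\dots,x_{N'}$ independently from $\mu$ conditioned on this class. Condition on all the points except $x_i$ and apply \eqref{eq:follow}. The probability that $x_i$ follows $\bigcup_{i'\ne i}\Gamma(x_{i'})$ is at most $e^{-hT/4+o(T)}$. For large $T$, there is thus an outcome in which this happens for no $i$.

For this outcome, choose in each window an eligible time $u_{ij}$ such that $p_{ij}$ is farther than $\delta_T$ from $\bigcup_{i'\ne i}\Gamma(x_{i'})$. This gives (ii), and it gives (i) for $i'\ne i$. For $i'=i$, (i) holds because $p_{ij}\notin R_T$. If (iii) failed, two points of one backward orbit would be within $2\delta_T$ of each other. They would lie in $R_T$, contradicting the eligibility of $u_{ij}$.
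\end{proof}

Call a Borel set $E\subset M$ \emph{thin} if for every $r\ge1$ there is $C$ with the following property. For all small $\eta>0$, the set $E$ is covered by at most $C\eta^{-D}$ sets of the form
\[
 \{a\in M:\ |P(a)|\le C\eta^r,\ |\nabla P(a)|\ge1/C\},
\]
where $P$ is a real polynomial of degree at most $r$ with coefficients in $[-C,C]$.

\begin{proposition}\label{prop:force}
Let $f$ be good and let $\mu$ be chaotic.
\begin{enumerate}[label=(\alph*)]
\item Every thin set is $\mu$-null.
\item Let $\nu$, $g$ and $E$ be as in Definition~\ref{def:rigid}, and suppose that $Dg$ is invertible at every point of $E$. Then $g(x)\in\{f^kx:k\in\ZZ\}$ for $\mu$-almost every $x\in E$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Suppose that $E$ is thin and $\mu(E)>0$. Choose $q$ so that $f$ is $q$-bounded. This fixes $m$, $\beta$ and $\alpha$. Choose $r$ with $\alpha r>3d(2m/\beta+1)$. Apply the definition of thinness with $\eta=e^{-\alpha T}$, and make the covering sets disjoint to obtain a partition of $E$.

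Given any $N$, apply Lemma~\ref{lem:private} with $N'=N$, $\nu=\mu$ and $g$ the identity. Let $P_j$ be the polynomial attached to the cell $E_j$, and put $n=\lceil2mT/\beta\rceil$. For large $T$ we have
\[
 T\le n\le T^2,\qquad t_m\le s,\qquad 4\rho_n\le\delta_T,\qquad C\eta^r\le e^{-3dn}.
\]
We obtain a type I configuration of level $n$ for every $N$ and all large $T$. This contradicts the goodness of $f$.

(b) Suppose that the conclusion fails on a set of positive measure.

\emph{Uniform estimates.}
Put $c=-\int\log Jf\,d\nu>0$. By Birkhoff's theorem, $t^{-1}\log Jf^{-t}(y)\to c$ for $\nu$-almost every $y$. The same limit therefore holds at $y=g(x)$ for almost every $x\in E$. The map $g$ is Lipschitz on compact subsets of $U$, so Lemma~\ref{lem:dioph} applies there. Using Egorov's theorem, replace $E$ by a compact subset of positive measure on which, for some $c_0>0$ and $t_*$,
\begin{align}
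 |g(x)-f^kx|&\ge c_0e^{-K_0|k|}&&\text{for all }k\in\ZZ,\label{eq:apart}\\
 |\log Jf^{-t}(g(x))-ct|&\le ct/2&&\text{for all }t\ge t_*.\label{eq:birk}
\end{align}

\emph{Constants.}
Choose $q$ so that $f$ is $q$-bounded and
\begin{equation}\label{eq:q}
 c(q/2-1)\ge3d,\qquad q>\log q+2K_0 .
\end{equation}
This fixes $\gamma$, $m$, $\beta$ and $\alpha$. For $0\le l\le m^2$, define
\[
 n_l=\lceil(q+2)/\beta\rceil^{\,l}\,\lceil2mT/\beta\rceil,\qquad
 s_l=\lfloor\beta n_l\rfloor,\qquad I_l=(s_l,\ s_l+qn_l].
\]
Since $s_{l+1}\ge(q+1)n_l$, the $m^2+1$ intervals $I_l$ are disjoint. Choose $C_1$, independent of $T$, with $(q+1)n_{m^2}\le C_1T$. Then choose $r$ with $\alpha r>\gamma C_1$. None of these constants depends on the number of orbits.

\emph{Orbits and level.}
Fix any $N$. Partition $E$ by cubes of side $e^{-\alpha T}$, and apply Lemma~\ref{lem:private} with $N'=(m^2+1)N$. Put $y_{ij}=g(a_{ij})$.

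Fix $i$. By (iii), there are at most $m^2$ times $t\le C_1T$ at which some $f^{-t}y_{ij'}$ is within $\delta_T$ of some $p_{ij}$. At least one interval $I_l$ contains none of these times. By the pigeonhole principle, one value of $l$ works for $N$ of the indices $i$. Keep those indices, and set $n=n_l$ and $s=s_l$. Let $P_j$ be the Taylor polynomial of $g$ of degree $r$ at a point of $E_j$.

\emph{Verification.}
For large $T$ we have $T\le n\le T^2$, $t_m\le s$ and $4\rho_n\le\delta_T$. The coefficients of the $P_j$ are bounded independently of $T$. Condition (C0) follows from (i). Condition (C3) follows from (ii) and the choice of $l$.

On $E_j$, the polynomial $P_j$ and its first derivatives differ from those of $g$ by $O(e^{-\alpha rT})=o(e^{-\gamma n})$. Since $Dg$ is uniformly invertible on the compact set $E$, this gives (C1).

By \eqref{eq:birk} and \eqref{eq:q},
\[
 \log Jf^{-qn}(f^{-s}y_{ij})\ge\frac c2(s+qn)-\frac{3c}2s\ge cn\Big(\frac q2-1\Big)\ge3dn,
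\]
which is (C2).

By (ii) and (iii), at most $m$ near points are at distance less than $4\rho_n$ from $p_{ij}$, and each has the form $f^{-t}y_{ij'}$. For such a point put $k=t+u_{ij}-t_{j'}$, so that $|k|\le2s$ and $f^tp_{ij}=f^ka_{ij'}$. Then \eqref{eq:apart} and \eqref{eq:q} give, for large $T$,
\[
 |f^{-t}y_{ij'}-p_{ij}|\ge q^{-s}\,|g(a_{ij'})-f^ka_{ij'}|\ge c_0\,q^{-s}e^{-2K_0s}\ge e^{-qs}.
\]
All other near points are at distance at least $4\rho_n\ge e^{-qs}$. This is (C4).

We have obtained a type II configuration, with level in $[T,T^2]$, for every $N$ and all large $T$. This contradicts the goodness of $f$.
\end{proof}

The last lemma removes the invertibility assumption on $Dg$, and lets us pass from values to Taylor series.

\begin{lemma}\label{lem:flat}
Let $f$ be good and let $\mu$ be chaotic.
\begin{enumerate}[label=(\alph*)]
\item A smooth function on an open subset of $M$ is flat at $\mu$-almost every one of its zeros.
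\item If $\nu$, $g$ and $E$ are as in Definition~\ref{def:rigid}, then $Dg$ is invertible $\mu$-almost everywhere on $E$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Work in a chart. At a zero where the function is not flat, some partial derivative $\psi$, possibly of order zero, satisfies $\psi=0$ and $\nabla\psi\ne0$. These zeros are therefore covered by countably many compact subsets of sets of the form $\{\psi=0,\ \nabla\psi\ne0\}$. Each such compact set is thin: use the Taylor polynomials of $\psi$ at the points of an $\eta$-net. Now apply Proposition~\ref{prop:force}(a).

(b) Suppose that $Dg$ has rank $k<d$ on a subset of $E$ of positive measure. Near any point of this subset, the inverse function theorem gives coordinates in the source and the target in which
\[
 g(x',x'')=(x',G(x',x'')),\qquad x'\in\RR^k,\quad x''\in\RR^{d-k}.
\]
Countably many such coordinate cubes cover the subset, so one of them meets it in positive measure. In these coordinates, rank $k$ means $\partial_{x''}G=0$. By (a), the cube contains a compact set $E_0\subset E$ of positive measure on which $\partial_{x''}G$ is flat.

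For $x_0\in E_0$, define $\psi_{x_0}(y',y'')=y_1''-G_1(y',x_0'')$. Near $g(x_0)$, these functions have derivatives of each order bounded uniformly in $x_0$, and their gradients are uniformly bounded below. By flatness, for every $r$,
\[
 |\psi_{x_0}(g(x))|=|G_1(x',x'')-G_1(x',x_0'')|\le C_r|x-x_0|^r .
\]
Let $x_0$ run over an $\eta$-net of $E_0$, and take the Taylor polynomial of $\psi_{x_0}$ of degree $r$ at $g(x_0)$. This shows that $g(E_0)$ is thin. By Proposition~\ref{prop:force}(a) applied to $\nu$, we have $\nu(g(E_0))=0$. Since $g_*(\mu|_E)\ll\nu$, this forces $\mu(E_0)=0$, a contradiction.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first show that a good $f$ is rigid. Let $\mu,\nu,g,E$ be as in Definition~\ref{def:rigid}. By Lemma~\ref{lem:flat}(b) and Proposition~\ref{prop:force}(b), almost every $x\in E$ is a zero of one of the countably many smooth maps $g-f^k\colon U\to\RR^D$. By Lemma~\ref{lem:flat}(a), applied to each component, each of these maps is flat at almost every one of its zeros. Hence $f$ is rigid.

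Take $\Theta$ from \eqref{eq:theta}, and cover the parameter set by countably many closed balls. Apply Proposition~\ref{prop:rare} and the Borel--Cantelli lemma to each ball and each pair $(q,r)$. Almost surely, $f_\theta\circ\Theta$ is good for all $\theta$.

Finally, consider the set
\[
 \bigcap_{q,r}\ \bigcap_{T_0}\ \bigcup_{T\ge T_0}\ \bigcap_{T\le n\le T^2}
 \Big(\Diff^\infty(M)\setminus\cB_n\big(q,r,N(q,r,1)\big)\Big).
\]
It consists of good maps, and it is a $G_\delta$ set because each $\cB_n$ is closed. By Proposition~\ref{prop:rare} applied to a constant family, it almost surely contains $f\circ\Theta$, for any given $f$. Since $\varepsilon$ in \eqref{eq:theta} can be arbitrarily small, it is dense.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
If $g=f^k$ on $\Lambda$, then $g_*\mu=\mu$. Conversely, suppose that $g_*\mu=\mu$. Each alternative in Assumption~\ref{ass} implies
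\begin{equation}\label{eq:proper}
 \min_{x\in\Lambda}\Big(\|Df^k(x)\|+\|Df^k(x)^{-1}\|\Big)\to\infty\qquad\text{as }|k|\to\infty .
\end{equation}
For $k\in\ZZ$, let $\Lambda_k$ be the set of points of $\Lambda$ at which $g$ and $f^k$ have the same Taylor series. Let $\Lambda_\infty$ be the set of points of $\Lambda$ at which $Dg$ is singular. All these sets are closed.

They are also disjoint. Clearly $\Lambda_\infty$ meets no $\Lambda_k$. A point $x\in\Lambda_k\cap\Lambda_{k'}$ with $k\ne k'$ would satisfy $f^{k-k'}x=x$ and $Df^{k-k'}(x)=I$, contradicting \eqref{eq:proper}.

They cover $\Lambda$. Indeed, by rigidity $\bigcup_{k\in\ZZ}\Lambda_k$ has full measure, so it is dense in $\Lambda$. Suppose that $x\in\Lambda\setminus\Lambda_\infty$ is the limit of points $x_i\in\Lambda_{k_i}$. The maps $Df^{k_i}(x_i)=Dg(x_i)$ and their inverses are bounded. By \eqref{eq:proper} the $k_i$ are bounded, so $x$ lies in some $\Lambda_k$.

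Sierpi\'nski's theorem \cite[Theorem 6.1.27]{engelking} states that if a compact connected Hausdorff space is a countable disjoint union of closed sets, then at most one of them is nonempty. Hence $\Lambda=\Lambda_k$ for some $k\in\ZZ$.

Now suppose that $g$ is a rigid diffeomorphism and that $\mu$ is strange for $g$. Then
\[
 k\int\log Jf\,d\mu=\int\log Jg\,d\mu<0,
\]
so $k\ge1$. Therefore $g$ also satisfies Assumption~\ref{ass}. Exchanging the roles of $f$ and $g$ gives $f=g^{k'}=f^{kk'}$ on $\Lambda$ for some $k'\in\ZZ$. Since $h_\mu(f)>0$, no nonzero iterate of $f$ is the identity on $\Lambda$. Thus $kk'=1$, and $k=1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cent}]
The measure $\nu=g_*\mu$ is ergodic for $f$, and has the same entropy as $\mu$. The chain rule for $f\circ g=g\circ f$ shows that it has the same mean log-Jacobian, so it is strange. By rigidity, $g(x)=f^{k(x)}x$ almost everywhere.

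Periodic points form a $\mu$-null set, so $k(x)$ is unique almost everywhere, and it is measurable. Commutation gives $k(fx)=k(x)$. By ergodicity $k$ is almost everywhere constant, and by continuity $g=f^k$ on $\supp\mu$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:clock}]
(a) The map $\Phi(x)=\mathbb E\,K(\cdot,x+\epsilon)$, with $\epsilon\sim N(0,\Sigma)$, is continuous from $M$ to $H$. The terms $K(\cdot,y_{it})-\Phi(f_i^tx_i)$ are independent, bounded and centered. Their averages tend to zero almost surely, by the strong law of large numbers in $H$.

Since $\Phi(M)$ is compact, $\Phi$ is a uniform limit of continuous maps with finite-dimensional range. As $x_i\in B(\mu_i)$, the averages of $\Phi(f_i^tx_i)$ converge in $H$ to $\int\Phi\,d\mu_i$. This is the discrete-time form of the convergence theorem of \cite{clock}. Hence, almost surely,
\[
 d_{ij}\to\MMD\big(\mu_i*N(0,\Sigma),\ \mu_j*N(0,\Sigma)\big).
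\]
The Gaussian characteristic function has no zeros, so this limit vanishes exactly when $\mu_i=\mu_j$. In that case, the last statement of Theorem~\ref{thm:id} gives $f_i=f_j$ on the support.

(b) By the Arzel\`a--Ascoli theorem, every subsequence of $(g_T)$ has a further subsequence converging in $C^\infty$ to a smooth map $g$. Along it, $(g_T)_*\mu_T\to g_*\mu$ weakly, so $\MMD(g_*\mu,\mu)=0$. By Theorem~\ref{thm:id}, $g=f^k$ on $\Lambda$ for some $k$. Since the first subsequence was arbitrary, the claim follows.
\end{proof}

\end{document}
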